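# Population size from capture-recapture lists that share unknown sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on pairwise odds ratios make capture-recapture inference robust to dependence between lists, but the analyst's choice of bound then sets the upper confidence limit. We show that this choice can become irrelevant when each list is a union of unobserved independent sources. This model fits every table with positive cell means. Our main theorem concerns at least $k_0(L,C)$ nonempty lists, of arbitrary sizes, with no source feeding more than $L$ of them. The true size $M$ is then the only compatible size whose unseen count is at most $1+C$ times the true one, although competing explanations may use sources of any size. The constant $k_0$ is not explicit. When all source rates shrink proportionally and at least three sources are needed to reach every list, we find the limiting identification set exactly. Under Poisson sampling we construct a confidence set with finite-sample coverage over the whole model. It uses neither $L$ nor $C$, and under the conditions of the main theorem its part below the cap has radius $O_P(\sqrt M)$. Let $J=\log M/\log\log M$. With $k\gg J$ lists of size $O(M/k)$, and sources of bounded size of which the largest have non-negligible total rate, the cap can be raised to $2^{(1-\delta)J}M$. No valid confidence set has nontrivial asymptotic power against sizes above $2^{(1+\delta)J}M$.

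**Statement of Significance.** A person may appear on two lists by chance, or because one source supplied the name to both. Only the first kind of overlap is informative about population size. This paper gives conditions under which an ordinary capture table and a crude upper bound separate the two kinds. The analyst need not know which lists share sources or how strong the resulting dependence is.

## 1 Introduction

A capture-recapture (CRC) study links $k$ incomplete lists in order to estimate how many people they all missed. The observed table says nothing about that number until the dependence between lists is restricted.

Most methods impose an equality. Examples are a vanishing highest-order interaction (Fienberg 1972), conditional independence given covariates (Das et al. 2021), and other constraints chosen by the analyst (You et al. 2021; Aleshin-Guendel et al. 2021). Other methods limit the number of latent classes (Aleshin-Guendel 2020) or model the interactions between lists parametrically (Jones et al. 2014; Schaller et al. 2026). Sun et al. (2020) replace equalities by bounds on pairwise odds ratios, and Dulce Rubio and Kennedy (2024) bound a conditional interaction. Bounds are easier to defend than equalities, but their numerical values determine the answer however large the study is. Qualitative assumptions about heterogeneity or clustering avoid such constants and typically give only lower bounds (Chao 1987; Puig and Kokonendji 2018).

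Can a qualitative account of the dependence do the work of the numerical bound? The examples of positive dependence in Sun et al. (2020) suggest an account: one contact with a person produces records on several lists. We therefore suppose that each list is a union of hidden independent samples, which we call sources. Nothing is assumed about their number, their sizes, or the lists they feed. This is the binary form of the common-shock model of Marshall and Olkin (1967), or a union-infinitely divisible random set in the sense of Matheron (1975).

This model gives no upper bound on the population size when all cell means are positive. Its identification set can, however, have a long gap above the true value. Theorem 1 shows that the gap is present whenever there are enough lists and each source feeds a bounded number of them, whatever the rates of the sources. Any upper bound that falls in the gap identifies the population size exactly. Theorem 2 locates the end of the gap for small lists. Theorem 3 gives a confidence set that finds the gap without assuming that it exists. Theorem 4 determines, for many small lists, how much of the gap one table can reveal.

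The closest earlier work is that of Puig and Kokonendji (2018), who bound the zero cell of a univariate compound Poisson law from below. We also use a classical idea: the generating function of an infinitely divisible count has no zeros in its disc of convergence (Steutel and van Harn 2004). Lemma 2 is a variant of this fact. A binary table supplies only finitely many numbers, possibly on very different scales, so the analytic argument does not apply to it directly. Most of our proof is devoted to that difficulty.

## 2 Motivating application

Sun et al. (2020) analyze three lists containing 306 people who inject drugs in Brussels. Some seeds of the fieldwork sample came from treatment centers, and clients of one service are likely to use another. The authors accordingly restrict every pairwise odds ratio to $[1,\xi]$ and take $\xi=10$.

If the counts are treated as means, the resulting identification set is approximately $[553,\;203+68.6\,\xi]$. Its upper end is 889 for $\xi=10$ and 1575 for $\xi=20$. The account of how the lists arose justifies the lower bound on the odds ratios, but it does not choose between these values of $\xi$. We ask when a study can avoid making that choice.

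## 3 Setting

Write $[k]=\{1,\dots,k\}$, and let $X\subseteq[k]$ be the random set of lists on which a person appears. Let $N_S$ count the people with $X=S$. As in Sun et al. (2020), the $N_S$ are independent Poisson variables with means $m_S=M\,P(X=S)$. The count $N_\emptyset$ is unobserved, and $M$ is the population size.

**Assumption 1 (Shared sources).** There are rates $\lambda_S\in[0,\infty)$, for $\emptyset\ne S\subseteq[k]$, such that $X$ is the union of a random family containing each $S$ independently with probability $1-e^{-\lambda_S}$.

This assumption is in force throughout. A *source* is a set $S$ with $\lambda_S>0$, and the *order* of $\lambda$ is the largest size of a source. Put
$$A(T)=\sum_{\emptyset\ne S\subseteq T}\lambda_S,\qquad \Lambda=A([k]),\qquad u(S)=\sum_{U\supseteq S}\lambda_U .$$
List $r$ has capture probability $1-e^{-u(r)}$, and we call it *active* if $u(r)>0$. Since $P(X\subseteq T)=e^{A(T)-\Lambda}$,
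$$\sum_{S\subseteq T}m_S=m_\emptyset\, e^{A(T)}.\tag{1}$$

For a function $G$ on subsets of $[k]$, define its *coefficients* by $[S]G=\sum_{T\subseteq S}(-1)^{|S\setminus T|}G(T)$. Then
$$G(T)=\sum_{S\subseteq T}[S]G,\qquad [S](GH)=\sum_{U\cup V=S}[U]G\,[V]H.\tag{2}$$
In particular, $[S]A=\lambda_S$ and $m_S=m_\emptyset[S]e^A$.

The model is closed under dropping and merging lists. Partition $[k]$ into a possibly empty dropped set $D$ and groups $V_1,\dots,V_d$, and put $G^\flat(I)=G(D\cup\bigcup_{i\in I}V_i)$. Then
$$[I]G^\flat=\sum_{S:\ \{i:\,S\cap V_i\ne\emptyset\}=I}[S]G.\tag{3}$$
Every $S$ in this sum has $|S|\ge|I|$. The reduced table satisfies Assumption 1 with $A^\flat-A(D)$ in place of $A$, and its order is no larger.

Two familiar mechanisms satisfy Assumption 1.

- *Referrals.* A person makes independent Poisson numbers of contacts with the lists. Each contact is independently passed on to a random set of other lists, with an arbitrary law. Poisson marking gives the model.
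- *Infinitely divisible heterogeneity.* A person's rates are all multiplied by a nonnegative infinitely divisible variable, such as a gamma variable. If it has drift $\beta$ and Lévy measure $\Pi$, then $A$ is replaced by $\beta A+\int e^{-\Lambda t}(e^{tA}-1)\,\Pi(dt)$, whose coefficients are nonnegative.

By Harris's (1960) inequality, increasing events of independent indicators are nonnegatively correlated. All pairwise odds ratios are therefore at least 1. They may be arbitrarily large.

## 4 Methods

### 4.1 Partial identification

Let $(M,\lambda)$ be the true parameter. The identification set $M_I$ consists of all $M'$ for which some $(M',\lambda')$ has the same means $m_S$, $S\ne\emptyset$. The competing rates $\lambda'$ may have any order.

**Lemma 1 (Identification set).**
$$M_I=\bigl\{M+c\,m_\emptyset:\ c>-1,\ \ [S]\log(e^A+c)\ge0\text{ for all }S\ne\emptyset\bigr\}.$$

The model fits any table whose observed cell means are positive, and it does so with every sufficiently large population size. Indeed, as $x\to\infty$, the coefficient at $S\neq\emptyset$ of $\log(x+\sum_{\emptyset\ne U\subseteq T}m_U)$ is $m_S/x+O(x^{-2})$. Some upper bound is therefore indispensable. Our main result shows that its value need not matter.

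**Theorem 1 (Identification for lists of arbitrary sizes).** For every integer $L\ge1$ and every $C>0$ there is a number $k_0(L,C)$ with the following property. Suppose a set $W\subseteq[k]$ contains at least $k_0$ active lists, and no source of $\lambda$ contains more than $L$ lists of $W$. Then:

(a) $M_I\cap(0,\,M+Cm_\emptyset]=\{M\}$.

(b) There is a constant $K$, not depending on $M$, such that every $(M',\lambda')$ with $M'\le M+Cm_\emptyset$ satisfies
$$|M'-M|\le K\max_{S\ne\emptyset}|m'_S-m_S|.$$
For fixed $k$, $W$, $L$ and $C$, one $K$ serves for any compact set of such $\lambda$.

The theorem has no exceptional set of rates, and the analyst need not know $W$ or $L$. It has two immediate consequences.

First, suppose the analyst is willing to assume that the order is at most $L$. Then $k_0(L,1)$ active lists identify $M$ with no upper bound at all: apply (a) to whichever of two candidates has the larger size.

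Second, a valid bound $\mathrm{OR}_{rt}\le\xi$ on a single pair supplies a cap. Let $m_\cup$ be the expected size of the union of these two lists. Replacing $M$ by $M'\ge M$ multiplies their odds ratio by $(M'-m_\cup)/(M-m_\cup)\ge M'/M$. The true odds ratio is at least 1, so $M'\le\xi M$. If Theorem 1 applies with $C\ge(\xi-1)e^\Lambda$, only $M$ remains.

For small lists the gap can be computed. The *cover number* $\tau$ is the least number of sources whose union is $[k]$. For $n\ge3$, let $c_n$ be the largest modulus of a root of the Eulerian polynomial $E_{n-1}$, where $E_2(x)=1+x$, $E_3(x)=1+4x+x^2$, and so on. Thus
$$c_3=1,\quad c_4=2+\sqrt3,\quad c_5=5+2\sqrt6,\qquad \frac{2^{n-1}-n}{n-2}\le c_n\le 2^{n-1}-n.$$

**Theorem 2 (The gap for small lists).** Let $\lambda=\theta\lambda^0$, where $\lambda^0$ is fixed, has every list active, and has cover number $\tau\ge3$. Let $I_\theta=\{c:M+cm_\emptyset\in M_I\}$. For each $\varepsilon\in(0,1)$ and all sufficiently small $\theta>0$,
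$$\{0\}\cup[c_\tau+\varepsilon,\infty)\ \subseteq\ I_\theta\ \subseteq\ \{0\}\cup[c_\tau-\varepsilon,\infty).$$

For example, take five independent lists with small capture probabilities, and assume $1\le\mathrm{OR}\le10$ for every pair. These restrictions alone give approximately $[M,10M]$. Under Assumption 1, the next compatible size after $M$ is about $10.9M$. Together the two assumptions give $\{M\}$.

Applying Theorem 2 to disjoint sources of size $L$ also shows that $k_0(L,C)\ge L\log_2C$ for $C\ge4$.

### 4.2 Dependence-robust confidence sets

Put the lists in a uniformly random order, independently of the data. Let $\mathcal D$ consist of $k$ and the numbers $2,4,8,\dots$ below $k$. For $d\in\mathcal D$, merge the lists into $d$ groups by assigning position $i$ to group $\lceil di/k\rceil$. Write $N^d_I$ and $m^d_I$ for the counts and means of the merged table, and put $z_d(\alpha)=\{\log(2\cdot4^d/\alpha)\}^{1/2}$.

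**Definition 1 (Shared-source confidence set).** For $\alpha\in(0,1)$, let $CI_\alpha$ be the set of $M'>0$ for which some $\lambda'\ge0$ satisfies
$$\Bigl|\sqrt{N^d_I}-\sqrt{m^d_I(M',\lambda')}\Bigr|\le z_d(\alpha)\quad\text{for all }d\in\mathcal D,\ \emptyset\ne I\subseteq[d].\tag{4}$$

For a cap $U$, let $\operatorname{rad}(U)$ be the supremum of $|M'-M|$ over $M'\in CI_\alpha\cap(0,U]$, with $\sup\emptyset=0$.

**Theorem 3 (Coverage and rate).** For all $k$, $M$ and $\lambda$, we have $P(M\in CI_\alpha)\ge1-\alpha$. If $\lambda$ is fixed and satisfies the hypothesis of Theorem 1, then $\operatorname{rad}(M+Cm_\emptyset)=O_P(\sqrt M)$ as $M\to\infty$.

The order $\sqrt M$ cannot be improved even when $\lambda$ is known, because a single Poisson count with mean proportional to $M$ is then sufficient.

We next determine how crude the cap may be. Put $J=\log M/\log\log M$.

**Assumption 2 (Many small lists).** As $M\to\infty$, we have $k/J\to\infty$. For fixed $L$ and $a,b>0$, the rates have order $L$ and satisfy $\sum_{|S|=L}\lambda_S\ge a$ and $\max_r u(r)\le b/k$.

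Assumption 2 allows pairwise odds ratios to diverge. It places no upper limit on $k$.

**Theorem 4 (Sharp threshold for the cap).** Suppose Assumption 2 holds, and fix $\delta\in(0,1)$.

(a) $\operatorname{rad}\bigl(2^{(1-\delta)J}M\bigr)=O_P(\sqrt M)$.

(b) Every confidence set $CI$ with coverage at least $1-\alpha$ throughout the model of Assumption 1 satisfies
$$\inf_{M'\ge2^{(1+\delta)J}M}P(M'\in CI)\ge1-\alpha-o(1).$$

Informally, $J$ is the largest number of sources that reach any one person, and each additional such coincidence doubles the range of sizes that can be excluded.

## 5 Application: the Brussels table

We again treat the counts as means. They are
$$m_1=89,\quad m_2=103,\quad m_3=21,\quad m_{12}=24,\quad m_{13}=29,\quad m_{23}=13,\quad m_{123}=27.$$
For a candidate unseen count $x$, the two-list conditions in Lemma 1 are $x\ge m_rm_t/m_{rt}$. The strongest is $x\ge89\cdot103/24\approx382$. The three-list condition is
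$$(x+306)(x+89)(x+103)(x+21)\ge x(x+216)(x+139)(x+137).$$
The difference between the two sides is $27x^3-282x^2+118113x+58907142$, which is positive for $x>0$.

Thus $M_I\approx[688,\infty)$. With $\xi=10$, Assumption 1 shortens the identification set from $[553,889]$ to $[688,889]$. These sets do not account for sampling error. There is no gap in this three-list table, and Theorems 1 and 2 describe the kind of larger study in which there would be one.

## 6 Discussion

Under pairwise restrictions alone, an additional list helps only if one of its odds ratios is close to the assumed bound. When dependence comes from sources of bounded size, enough additional lists remove the influence of the bound. Coverage does not depend on the sources having bounded size.

The results have several limitations. Assumption 1 cannot be refuted by a table with positive cell means. It excludes negative dependence and, in general, a subgroup that no list can reach. Infinitely divisible heterogeneity preserves coverage but generally creates large sources, so our rate results do not cover it. We also retain independence between people, which respondent-driven samples may violate.

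The constant $k_0$ comes from a compactness argument, and its best value is open. The set $CI_\alpha$ has conservative constants, and we have not studied its computation or its performance at moderate sample sizes.

## Appendix: Proofs

### A.1 Lemma 1

For any $(M',\lambda')$, put $c=m'_\emptyset/m_\emptyset-1>-1$. By (1),
$$(1+c)e^{A'}=e^A+c+\Delta,\qquad \Delta(T)=\sum_{\emptyset\ne S\subseteq T}\frac{m'_S-m_S}{m_\emptyset}.\tag{5}$$
The observed means agree exactly when $\Delta=0$. In that case $M'=M+cm_\emptyset$ and $A'=\log(e^A+c)-\log(1+c)$. Conversely, these formulas define a valid parameter whenever the coefficients of $A'$ are nonnegative. ∎

### A.2 Lemmas 2–4

Lemma 2 finds a negative coefficient in a one-variable problem. Lemma 3 transfers it to a table in which no list is influential. Lemma 4 is the first step in producing such a table.

Fix $L$ and $C$. Let $\mathcal K=[-1,0^-]\cup[0^+,C]$ be the compact space obtained by splitting zero into two points. For $c\in(-1,C]\setminus\{0\}$, put $s=\min(1,1+c)$ and
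$$f_c(x)=\frac1{|c|}\log\frac{1+ce^{-sx}}{1+c}.$$
Extend this family by its limits $f_{0^\pm}(x)=\pm(e^{-x}-1)$ and $f_{-1}(x)=\log(1+x)$, taking $s=1$ at $0^\pm$. The Taylor coefficients of $f_c$ are continuous on $\mathcal K$.

For complex $|x|\le1/3$, the ratio inside the logarithm is within $0.4\min(1,|c|)$ of 1. Hence $|f_c(x)|\le1$ there, and the $n$th Taylor coefficient has modulus at most $3^n$.

Let $\mathcal N$ be the compact set of polynomials $\nu$ of degree at most $L$ with nonnegative coefficients, $\nu(0)=0$ and $\nu'(1)=1$.

**Lemma 2 (One variable).** There are $j_0$ and $\kappa>0$ such that, for every $(c,\nu)\in\mathcal K\times\mathcal N$, some $j\in(L,j_0]$ has $[z^j]f_c(\nu(z))\le-\kappa$.

*Proof.* Fix $(c,\nu)$, and suppose that all coefficients of $g=f_c\circ\nu$ beyond degree $L$ are nonnegative.

We first show that $g$ is entire. This is clear for $c=0^\pm$. Otherwise $e^{|c|g}$ is entire. Write $|c|g=P+R$, where $P$ collects the terms of degree at most $L$. The coefficients of $R$ are nonnegative, so they are dominated by those of the entire function $e^R=e^{-P}e^{|c|g}$. Thus $R$ is entire.

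By analytic continuation, $g(x)=f_c(\nu(x))$ for all $x>0$, so $g(x)=o(x)$ as $x\to\infty$. An entire function with this growth and with eventually nonnegative coefficients is constant. But $g$ is strictly monotone on $(0,\infty)$, a contradiction.

The open sets $\{(c,\nu):[z^j]f_c(\nu)<0\}$, for $j>L$, therefore cover $\mathcal K\times\mathcal N$. Compactness gives $j_0$ and $\kappa$. ∎

For weights $w_r$, write $w^S=\prod_{r\in S}w_r$.

**Lemma 3 (Transfer).** Let $\lambda$ have order at most $L$, and let $w_r\ge1$ for all $r$. Put $\mu_S=\lambda_Sw^S$ and $\nu(z)=\sum_S\mu_Sz^{|S|}$. Suppose $\nu(1)\le1$ and $\sum_{S\ni r}\mu_S\le1/d$ for every $r$, where $d\ge12j$. Then, for all $c\in\mathcal K$,
$$\Bigl|\sum_{|S|=j}w^S[S]f_c(A)-[z^j]f_c(\nu)\Bigr|\le \frac{K_{j,L}}d,$$
where $K_{j,L}$ depends only on $j$ and $L$.

*Proof.* For $|T|\le j$ we have $A(T)\le j/d<1/3$, so we may expand $f_c$ in powers. By (2), $\sum_{|S|=j}w^S[S]A^n$ is a sum over tuples $(S_1,\dots,S_n)$ whose union has size $j$. Since $w_r\ge1$, each tuple contributes at most $\prod_i\mu_{S_i}$, with equality if its sets are pairwise disjoint.

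For $n\le j$, the disjoint tuples contribute equally to this sum and to $[z^j]\nu^n$. All other tuples have total $\mu$-weight at most $\binom n2L/d$.

For $n>j$, we have $[z^j]\nu^n=0$. At least $n-j$ of the $S_i$ lie in the union of their predecessors. Summing over such an $S_i$ gives a factor at most $j/d$, and summing over any other gives a factor at most 1. The tuples therefore have total weight at most $2^n(j/d)^{n-j}$. Multiplying by $3^n$ and summing over $n$ proves the bound. ∎

**Lemma 4 (Selecting lists).** Fix $L$, $d$ and $\eta\in(0,1/d]$. If $\lambda$ has order at most $L$, every sufficiently large set of lists contains a subset $V$ of size $d$ with the following property. The rates $\lambda^V$ obtained by dropping all lists outside $V$ satisfy
$$u(S)/2\le\lambda^V_S\le u(S),\qquad \lambda^V_{S\cup\{r\}}\le\eta\,\lambda^V_S$$
for all $\emptyset\ne S\subseteq V$ and $r\in V\setminus S$. The required number of lists depends only on $L$, $d$ and $\eta$.

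*Proof.* Call $(S,r)$ heavy if $r\notin S$ and $u(S\cup\{r\})>\eta u(S)/2$. Since $\sum_{r\notin S}u(S\cup\{r\})\le Lu(S)$, each $S$ is in at most $2L/\eta$ heavy pairs.

Draw $d$ lists without replacement from a set of $n$ lists. The expected number of heavy pairs within the sample is at most $d2^d\cdot2L/\{\eta(n-d)\}$. For large $n$, some sample $V$ has none. For this $V$,
$$u(S)\ge\lambda^V_S\ge u(S)-\sum_{r\in V\setminus S}u(S\cup\{r\})\ge u(S)/2.$$
Moreover $\lambda^V_{S\cup\{r\}}\le u(S\cup\{r\})\le\eta u(S)/2\le\eta\lambda^V_S$. ∎

### A.3 Lemma 5

This lemma is the main step. It rescales small lists until they are equally influential, and it treats large lists by merging.

**Lemma 5 (A negative coefficient).** There is $k_1(L,C)\ge2$ such that the following hold whenever $\lambda$ has order at most $L$ and at least $k_1$ active lists.

(i) For every $c\in(-1,C]\setminus\{0\}$, the function $\log(e^A+c)$ has a negative coefficient at a nonempty set.

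(ii) Among sets of size greater than $L$, the function $e^{-A}$ has both a positive and a negative coefficient.

*Proof.* By (3), it suffices to prove both claims after dropping and merging lists. Dropping a set $D$ replaces $c$ by $ce^{-A(D)}$, which stays in the same range, and multiplies $e^{-A}$ by a positive constant.

Put $h_c(x)=|c|^{-1}\log(1+ce^{-x})$ and $h_{0^\pm}(x)=\pm e^{-x}$. If $|S|>L$, then $[S]A=0$. A negative coefficient of $h_c(A)$ at such a set thus proves (i) for that $c$. The cases $c=0^\pm$ together prove (ii).

Take $j_0$ and $\kappa$ from Lemma 2. Choose $d\ge12j_0$ with $K_{j,L}/d<\kappa$ for all $j\le j_0$, and put $\eta=1/(5d)$. Call an active list small if $u(r)\le\eta$, and large otherwise. At least $k_1/2$ lists are of one kind. We take $k_1$ large enough for both applications of Lemma 4 below.

*Case 1: many small lists.* By Lemma 4 we may assume that there are exactly $d$ lists, with
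$$0<\lambda_r\le\eta,\qquad \lambda_{S\cup\{r\}}\le\eta\lambda_S\quad(S\ne\emptyset,\ r\notin S).$$

We may also assume that $\lambda_r\le4\eta s$ for every $r$. This is immediate if $s\ge1/2$. If $s<1/2$, then $s=1+c$, and (i) already holds unless the coefficient of $\log(e^A+c)$ at every pair $\{r,t\}$ is nonnegative. That condition is
$$(1-s)(e^{\lambda_r}-1)(e^{\lambda_t}-1)\le s\,e^{\lambda_r+\lambda_t}(e^{\lambda_{rt}}-1).$$
It gives $\lambda_r\lambda_t/2\le se^{3\eta}\lambda_{rt}\le2s\eta\lambda_t$, as required.

Put $\tilde\lambda=\lambda/s$. As in the fitting of log-linear margins (Birch 1963), minimize
$$\sum_S\tilde\lambda_Sw^S-\frac1d\sum_r\log w_r$$
over $w\in(0,\infty)^d$. A minimum exists because every $\tilde\lambda_r$ is positive. At the minimum, $\sum_{S\ni r}\tilde\lambda_Sw^S=1/d$ for each $r$. Hence $\nu(z)=\sum_S\tilde\lambda_Sw^Sz^{|S|}$ belongs to $\mathcal N$, and $\nu(1)\le1$. Furthermore,
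$$\frac1d=w_r\Bigl(\tilde\lambda_r+\sum_{S\ne\emptyset,\ r\notin S}\tilde\lambda_{S\cup\{r\}}w^S\Bigr)\le w_r(4\eta+\eta)=\frac{w_r}d,$$
so $w_r\ge1$.

Lemmas 2 and 3, applied to $\tilde\lambda$, now give a negative coefficient of $f_c(A/s)$ at a set of size greater than $L$. This function differs from $h_c(A)$ by a constant.

*Case 2: many large lists.* Let $q$ be a large integer. Lemma 4 gives $(L+2)q$ lists whose singleton rates are at least $\eta/2$ after the other lists are dropped. Merge them into $L+2$ groups of size $q$. In the reduced table, $A(T)\ge q\eta/2$ for every nonempty $T$.

We have $|h_c(0)|\ge1/(1+C)$, and $|h_c(x)|\le2e^{-x}$ for $x\ge\log2$. Therefore
$$\bigl|[S]h_c(A)-(-1)^{|S|}h_c(0)\bigr|\le2^{L+3}e^{-q\eta/2}.$$
Choose $q$ so that the right side is less than $1/(1+C)$. The coefficients at sets of sizes $L+1$ and $L+2$ then have opposite signs. ∎

### A.4 Theorem 1

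Put $k_0=Lk_1$. Part (a) follows from (b), so we prove (b) for a compact set of rates.

Suppose it fails. Then there is a sequence of pairs $(M,\lambda)$, $(M',\lambda')$ with $M'\neq M$ and $M'\le M+Cm_\emptyset$, along which $\Delta=o(|M'-M|/m_\emptyset)$ in (5). The ratio $|M'-M|/m_\emptyset$ is bounded, and $c=(M'-M)/m_\emptyset-\Delta([k])$. Thus $\Delta=o(|c|)$. Pass to a subsequence on which $\lambda\to\lambda^*$, and on which $c$ has constant sign and converges in $[-1,C]$.

Choose a minimal family of sources of $\lambda^*$ that covers its active lists in $W$. The family has at least $k_1$ members, and each member contains a list of $W$ that lies in no other member. Let $V$ consist of one such list from each member, and drop $D=[k]\setminus V$.

For $T\subseteq V$, put $B(T)=A(D\cup T)-A(D)$. This function has order at most $L$, and its limit $B^*$ has positive singleton rates. Put $\gamma=ce^{-A(D)}$, with limit $\gamma^*\in[-1,C]$. By (3) and (5), there are positive functions
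$$G=e^B+\gamma+o(|\gamma|)$$
such that $\log G$ has nonnegative coefficients at all nonempty sets.

For distinct $r,t\in V$ this gives $G(\emptyset)G(\{r,t\})\ge G(\{r\})G(\{t\})$. The right side has a positive limit, so $\gamma^*>-1$. If $\gamma^*\ne0$, passing to the limit contradicts Lemma 5(i) for $B^*$. If $\gamma^*=0$, then for $|S|>L$,
$$[S]\log G=\gamma\,\bigl\{[S]e^{-B^*}+o(1)\bigr\}.$$
By Lemma 5(ii), this is eventually negative for some $S$, again a contradiction. ∎

### A.5 Theorem 2

For small lists, the sign of each coefficient is that of a derivative of $\varphi(x)=\log(1+e^x)$. We begin with these derivatives.

For $n\ge2$ we have the standard formula
$$\varphi^{(n)}(x)=\frac{e^xE_{n-1}(-e^x)}{(1+e^x)^n}.$$
This function vanishes at $\pm\infty$, is positive near $-\infty$, and has at most $n-2$ real zeros. By Rolle's theorem and induction, it has exactly $n-2$ simple real zeros, which strictly interlace those of $\varphi^{(n-1)}$.

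Let $x_n$ be the first zero. Then $x_3=0$, and $\varphi^{(3)}<0$ on $(0,\infty)$. For $n\ge4$, we have $\varphi^{(n)}<0$ on $(x_n,x_{n-1}]$. The polynomial $E_{n-1}$ is palindromic with second coefficient $2^{n-1}-n$. This gives $c_n=e^{-x_n}$ and the stated bounds on $c_n$.

Put $\pi=1/(1+c)$ and write $\log\{1+\pi(e^x-1)\}=\sum_{n\ge1}\kappa_n(\pi)x^n$. For $c>0$ we have $\kappa_n=\varphi^{(n)}(-\log c)/n!$. Hence, for $n\geq3$,
$$\kappa_1,\dots,\kappa_n>0\ \text{ if }c>c_n,\qquad \min_{3\le i\le n}\kappa_i<0\ \text{ if }0<c<c_n.\tag{6}$$

Let $n(S)$ be the least number of sources with union $S$. If $S$ is not a union of sources, its coefficient in Lemma 1 is zero. Each of the values $1,\dots,\tau$ occurs as $n(S)$, as one sees by taking unions of members of a smallest cover. By (2), $[S](A^0)^n$ vanishes for $n<n(S)$ and has a positive value $a_S$ at $n=n(S)$.

First let $0<\pi\le2$. The function
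$$\frac{\log\{1+\pi(e^x-1)\}-\pi x}{\pi(1-\pi)}=\sum_{n\ge2}\tilde\kappa_n(\pi)x^n$$
is jointly analytic for $|\pi|<3$ and $|x|<1/4$. Uniformly in $\pi$, therefore,
$$[S]\log(e^A+c)=\begin{cases}\pi\theta\{a_S+O(\theta)\},&n(S)=1,\\ \pi(1-\pi)\theta^n\{\tilde\kappa_n(\pi)a_S+O(\theta)\},&n(S)=n\ge2.\end{cases}$$
Here $\tilde\kappa_2=1/2$, $\tilde\kappa_3=(1-2\pi)/6$ and $\tilde\kappa_n(0)=1/n!$. For small $\theta$ we obtain three conclusions.

- A set with $n(S)=2$ excludes every $\pi\in(1,2]$.
- By (6), $\min_{3\le n\le\tau}\tilde\kappa_n$ is negative on the compact interval $[1/(1+c_\tau-\varepsilon),1]$. This excludes $0<c\le c_\tau-\varepsilon$.
- By (6), $\tilde\kappa_2,\dots,\tilde\kappa_\tau$ are positive on $[0,1/(1+c_\tau+\varepsilon)]$. This admits every $c\ge c_\tau+\varepsilon$.

It remains to exclude $\pi>2$. Cauchy's estimate gives $|\kappa_n|\le(4\pi)^n$. At a set with $n(S)=2$, the coefficient is thus at most $-a_S(\pi\theta)^2/4+O((\pi\theta)^3)$. It is negative when $\pi\theta\le y_0$, for some fixed $y_0>0$.

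If $\pi\theta>y_0$, then $M'=m_\emptyset(e^\Lambda-1+1/\pi)=O(\theta m_\emptyset)$. Each list has expected size of exact order $\theta m_\emptyset$, so its capture probability under the candidate is bounded below. Harris's inequality then bounds $m_{[k]}/M'$ below. This contradicts $m_{[k]}=O(\theta^\tau m_\emptyset)$. ∎

### A.6 Theorem 3

Let $N$ be Poisson with mean $m$. The Chernoff bound and the inequality $x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ give $P(|\sqrt N-\sqrt m|>z)\le2e^{-z^2}$. The true parameter therefore violates (4) with probability at most $\sum_d2^d\alpha4^{-d}\le\alpha$.

Now fix $\gamma\in(0,1)$. With probability at least $1-\gamma$, the true parameter satisfies (4) with $z_d(\gamma)$. On this event, every candidate satisfying (4) obeys
$$|m^d_I(M',\lambda')-m^d_I|\le2z\sqrt{m^d_I}+z^2,\qquad z=z_d(\alpha)+z_d(\gamma).\tag{7}$$
Take $d=k$ and apply Theorem 1(b). ∎

### A.7 Theorem 4

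For part (a) we exclude large values of $c$ directly and then apply Theorem 1. For part (b) we construct a nearly indistinguishable larger population. Throughout, $a\le\Lambda\le b$.

*Proof of (a).* Fix $\gamma\in(0,1)$. In the table with $d$ groups, every group has $u\le2b/d$. Two given lists share a group with probability at most $2/d$. By Markov's inequality, the merged sources of size $L$ have total rate at least $a/2$, except with probability at most $2bL^2/(ad)$. Choose $d_0$ so that these probabilities sum to at most $\gamma$ over the powers of two $d\ge d_0$. We work on the event, of probability at least $1-2\gamma$, on which these rate bounds and (7) hold.

Consider a candidate satisfying (4) with $M'\le2^{(1-\delta)J}M$, and define $c$ as in (5). Merging does not change $c$. We claim that $c$ is at most a constant $C_0$ for all large $M$.

Suppose $c$ is large. Put
$$\varepsilon=\delta/4,\qquad n=\Bigl\lceil\frac{\log_2c}{1-\varepsilon}\Bigr\rceil,\qquad j=nL.$$
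Since $c\le e^b2^{(1-\delta)J}$, we have $n\le(1-\delta/2)J$ for large $M$. Let $d$ be the least power of two with $d\ge4bj/\{a(1-2^{-\varepsilon/2})\}$. Then $d=O(n)$, and $d_0\le d<k$ when $n$ and $M$ are large. We use this merged table. Put $\nu(z)=\sum_S\lambda_Sz^{|S|}$, and let $v\in[a/2,b]$ be its coefficient of $z^L$. All estimates below are uniform as $n\to\infty$.

For $\rho\ge1$ define
$$\Sigma_j(G)=\sum_{|S|=j}[S]G,\qquad \|G\|_\rho=\sum_{|S|\le j}\rho^{|S|}\,\bigl|[S]G\bigr|.$$
By (2), this seminorm is submultiplicative and bounds $|G(T)|$ for $|T|\le j$. Also $|\Sigma_j(G)|\le\rho^{-j}\|G\|_\rho$ and $\|e^{iA}\|_\rho\le e^{i\nu(\rho)}$.

For $i=1,3$, put $\rho_i=(n/(iv))^{1/L}$, so that $i\nu(\rho_i)=n+o(n)$. Since $(1-\varepsilon)\log2>1/3$, we have $\|e^A/c\|_{\rho_3}\le e^{\nu(\rho_3)}/c\le1/4$. Hence
$$\Sigma_j\log(e^A+c)=\sum_{i\ge1}\frac{(-1)^{i+1}}i\,t_i,\qquad t_i=c^{-i}\,\Sigma_j(e^{iA})\ge0.$$
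Put $Q=(ev/n)^n$. The seminorms at $\rho_1$ and $\rho_3$ give
$$t_1\le c^{-1}Qe^{o(n)},\qquad \sum_{i\ge3}t_i\le c^{-3}3^nQe^{o(n)}.$$

To bound $t_2$ below, keep only the term $(2A)^n/n!$, and within it only tuples of disjoint sources of size $L$. At each step, the available sources have total rate at least $v-2bj/d\ge2^{-\varepsilon/2}v$. Thus
$$t_2\ge c^{-2}\,2^{(1-\varepsilon/2)n}Qe^{-o(n)}.$$
Recall that $c=2^{(1-\varepsilon)n+O(1)}$. It follows that
$$\frac{t_1}{t_2}\le2^{-\varepsilon n/2+o(n)},\qquad \frac{\sum_{i\ge3}t_i}{t_2}\le\bigl(3\cdot2^{-2+3\varepsilon/2}\bigr)^ne^{o(n)}.$$
Both ratios tend to zero because $0<\varepsilon<1/4$. With $\rho=\rho_3$, we conclude that
$$\Sigma_j\log(e^A+c)\le-t_2/4\le-\rho^{-j}e^{-O(n)}.\tag{8}$$

We now account for the error $\Delta$ in (5). There are $2^d=e^{O(n)}$ cells, and each has $\rho^{|S|}m_S/m_\emptyset\le e^{\nu(\rho)}=e^{O(n)}$. So (7) gives
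$$\|\Delta\|_\rho\le e^{O(n)}\bigl\{(\rho^j/M)^{1/2}+\rho^j/M\bigr\}\le M^{-\delta/4+o(1)}.$$
Here we used $\rho^j\le n^ne^{O(n)}$, $n^n\le M^{1-\delta/2}$ and $e^{O(n)}=M^{o(1)}$.

The series for $\log(1+G)$ is 2-Lipschitz on $\|G\|_\rho\le1/2$. Adding $\Delta$ inside the logarithm therefore changes the left side of (8) by at most $2\rho^{-j}\|\Delta\|_\rho$. For large $M$ this does not change its sign. By (5), $\Sigma_j(A')<0$, which contradicts $\lambda'\ge0$. This proves the claim.

By the claim and (7) with $d=2$, every remaining candidate has $M'\le M+(C_0+1)m_\emptyset$ for large $M$. Fix a power of two $d\ge2b\,k_0(L,C_0+1)/a$. The merged rates lie in the compact set defined by order at most $L$, $\Lambda\ge a$ and $\max_ru(r)\le2b/d$. Every member of this set has at least $ad/(2b)\ge k_0$ active lists. Theorem 1(b) and (7) give $|M'-M|=O(\sqrt M)$, uniformly over the candidates. Since $\gamma$ was arbitrary, (a) follows.

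*Proof of (b).* Put $n=\lceil(1+\delta/2)J\rceil$ and let $0<\pi\le2^{-n}$. Let $g$ be the Taylor polynomial of degree $n$ of $\log\{1+\pi(e^x-1)\}$. Its coefficients are positive by (6). Thus $A'=g(A)$ and $m'_\emptyset=m_\emptyset/\pi$ define a valid parameter.

Write $(e^{g(x)}-1)/\pi=\sum_{i\ge1}a_ix^i$. Then $a_i\ge0$, and $a_i=1/i!$ for $i\le n$. The coefficients of $g$ are at most those of $e^g-1$, so $g(x)\le\pi(e^x-1)$ for $x\ge0$. At $R=n\log2$ this gives $g(R)\le1$ and $\sum_ia_iR^i\le2g(R)/\pi\le2^{n+1}$.

The coefficients of $A^i$ sum to $\Lambda^i\le b^i$. For $R\ge b$, therefore,
$$\sum_{S\ne\emptyset}|m'_S-m_S|\le M\sum_{i>n}\Bigl(a_i+\frac1{i!}\Bigr)b^i\le3M\,2^n(b/R)^n=M^{-\delta/2+o(1)}.$$
This sum bounds the total variation distance between the two observed Poisson tables, uniformly in $\pi$.

The size $M'=m_\emptyset e^{g(\Lambda)}/\pi$ is continuous in $\pi$ and tends to infinity as $\pi\to0$. At $\pi=2^{-n}$ it is at most $e2^nM$. For large $M$ it thus takes every value in $[2^{(1+\delta)J}M,\infty)$. Coverage at $(M',\lambda')$ now gives the result. ∎
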